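\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{rem}{\textbf{Remark}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}
\pagestyle{plain}
\mainmatter

\title{A Short Proof of Upper Bounds on Systematic-Length for Linear Minimum Storage Regenerating Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider linear minimum storage regenerating (MSR) codes with $k$ systematic nodes, $r\geq2$ parity nodes and $l$ symbols per node, in which each systematic node is repaired from all other nodes through a repair subspace that does not depend on the helper. Huang, Parampalli and Xian proved that $k\leq2\lambda\log_rl$, where $\lambda$ is the least number such that any $\lambda$ repair subspaces span the whole space, and they estimated $\lambda$ explicitly. First, we derive their bound by summing a single rank--nullity inequality. Second, we prove their estimate of $\lambda$ by a direct dimension count. Finally, we use the same inequality to obtain the stronger bound $k\leq2r\log_rl$, with no spanning assumption.
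\end{abstract}

\section{INTRODUCTION}

A distributed storage system must survive the loss of several nodes, and it should rebuild a single lost node with little communication. The regenerating codes of Dimakis et al.\ \cite{Dimakis} address both requirements.

\subsection{Minimum Storage Regenerating Codes}

An $\{n=k+r,k,l\}$ maximum distance separable (MDS) array code stores $kl$ symbols of a field $\F$ on $n$ nodes, $l$ symbols on each, so that any $k$ nodes determine the data. It is a \emph{systematic-repair MSR code} if each of its $k$ systematic nodes can be rebuilt by downloading $l/r$ symbols from every other node. Encoding and repair are linear throughout this paper, and $r\geq2$. The question is how large the \emph{systematic-length} $k$ can be for given $l$ and $r$.

The symbols sent by a helper node are described by a \emph{repair subspace} of $\F^l$. At the cost of one systematic node, this subspace can be made to depend only on the failed node \cite{TWB}. The code is then said to have \emph{independent repair subspaces}. All upper bounds below refer to such codes unless we say otherwise.

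\subsection{Existing Upper Bounds on Systematic-Length}

Tamo et al.\ \cite{TWB} proved $k\leq l\binom{l}{l/r}$ and conjectured that $k$ is logarithmic in $l$. Wang et al.\ \cite{WTB} constructed codes with $k=(r+1)\log_rl$ over large fields, for $l$ a power of $r$.

Goparaju et al.\ \cite{GTC} partitioned the nodes into groups whose repair subspaces span $\F^l$. If $\lambda$ is the least number such that any $\lambda$ repair subspaces span, their method gives $k\leq2\lambda\log_2l$. Huang et al.\ improved this in their main result \cite[Theorem 5]{HPX}, which states, under the assumption $\lambda<k$, that
\begin{equation}\label{eq:main}
k\leq2\lambda\log_rl,
\end{equation}
and that, with $t=\lceil r^2/l\rceil$,
\begin{equation}\label{eq:lambda}
\lambda=r\ \text{ if }t=r,\qquad
\lambda\leq t+1+\Big\lfloor\log_{\frac r{r-1}}\frac{(r-t)l}{r}\Big\rfloor\ \text{ if }1\leq t<r.
\end{equation}
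To prove (\ref{eq:main}), they form $r^{\lceil k/\lambda\rceil}$ products of sums of encoding matrices, and show by two inductions that these are non-zero and linearly independent. They deduce (\ref{eq:lambda}) from a theorem on secrecy capacity \cite{HPXsec}.

Alrabiah and Guruswami \cite{AG} later gave a short proof of $k\leq4r\ln l$. They consider the space of matrices that preserve the first $j$ repair subspaces. Multiplying it by encoding matrices on both sides, and applying an inductive lemma on subspaces with zero common intersection, they show that its dimension decays geometrically in $j$. Their journal version \cite{AGj} gives $k\leq2\ln l/\ln\frac{r^2}{r^2-r+1}$. This quantity exceeds $2r\ln l$, so it does not yield (\ref{eq:main}) when $\lambda\leq r\ln r$.

\subsection{Our Contribution}

We use the matrix spaces of \cite{AG} and the partition of \cite{GTC}. The new step is to \emph{restrict} the matrices to a repair subspace. After restriction, the $r$ one-sided translates of the matrix space form a direct sum, and rank--nullity measures the drop in dimension (Lemma \ref{lem:key}). Summing these drops over a group of nodes proves (\ref{eq:main}). The argument needs neither the explicit matrix families of \cite{GTC,HPX} nor the two-sided translates and the intersection lemma of \cite{AG}. We then prove (\ref{eq:lambda}) by counting dimensions in a quotient space, which completes the proof of the main theorem of \cite{HPX}.

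Lemma \ref{lem:key} also gives more. A weighted summation shows that
\[
k\leq2r\log_rl,
\]
whether or not the repair subspaces span $\F^l$. As $\lambda\geq r$, this strengthens (\ref{eq:main}). To our knowledge it is the first bound for this class of codes that matches the construction of \cite{WTB} up to an absolute constant factor. Table \ref{tab} collects the results.

\begin{table}[ht]
\centering
\caption{Systematic-length of linear systematic-repair MSR codes with independent repair subspaces.}\label{tab}
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{|l|l|}\hline
Reference & Result\\ \hline
Tamo et al.\ \cite{TWB} & $k\leq l\binom{l}{l/r}$\\ \hline
Goparaju et al.\ \cite{GTC} & $k\leq2\lambda\log_2l$\\ \hline
Huang et al.\ \cite{HPX} & $k\leq2\lambda\log_rl$, with $\lambda$ as in (\ref{eq:lambda})\\ \hline
Alrabiah and Guruswami \cite{AGj} & $k\leq2\ln l/\ln\frac{r^2}{r^2-r+1}$\\ \hline
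Wang et al.\ \cite{WTB} & construction with $k=(r+1)\log_rl$\\ \hline
This paper & short proof of (\ref{eq:main}) and (\ref{eq:lambda}); $k\leq2r\log_rl$\\ \hline
\end{tabular}
\end{table}

\subsection{Organization}

Section 2 fixes the model and proves the lemma. Sections 3.1--3.3 prove the bounds of \cite{HPX}. Section 3.4, on which those proofs do not depend, replaces $\lambda$ by $r$. Section 4 states what remains open.

\section{PRELIMINARIES}

We recall the standard description of repair by subspaces and then prove the one property of it that we need.

\subsection{System Setting and Interference Alignment}

Let $k\geq1$, let $r\geq2$ divide $l$, and write $[a,b]=\{a,\ldots,b\}$. Systematic node $j\in[1,k]$ stores a column $w_j$ of length $l$. Parity node $u\in[1,r]$ stores $\sum_j\bC_{u,j}w_j$, where the $l\times l$ encoding matrices $\bC_{u,j}$ are invertible and normalized so that $\bC_{1,j}=\bI$. Subspaces of $\F^l$ consist of row vectors, and matrices act on them from the right.

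As in \cite{TWB,GTC,HPX}, a code with independent repair subspaces comes with subspaces $\bS_1,\ldots,\bS_k\subseteq\F^l$ of dimension $l/r$ that satisfy the interference alignment conditions
\begin{align}
&\bS_i\bC_{u,j}=\bS_i &&\text{for all }u\text{ and all }i\neq j,\label{eq:inv}\\
&\bS_j\bC_{1,j}\oplus\cdots\oplus\bS_j\bC_{r,j}=\F^l &&\text{for all }j.\label{eq:dir}
\end{align}
Our proofs use nothing else about the code, and they hold over any field.

If $\bS_1+\cdots+\bS_k=\F^l$, the \emph{partition size} $\lambda\in[1,k]$ is the least integer such that any $\lambda$ of the $\bS_i$ span $\F^l$. Comparing dimensions gives $\lambda\geq r$.

\subsection{A Property of Restrictions}

Following \cite{AG}, for $j\in[0,k]$ put
\[
\cA_j=\{\bX\in\F^{l\times l}:\ \bS_i\bX\subseteq\bS_i\text{ for all }i\in[1,j]\},\qquad a_j=\dim\cA_j.
\]
These vector spaces decrease with $j$, they all contain $\bI$, and $a_0=l^2$. For a subspace $W\subseteq\F^l$, let $\cA_j|_W$ be the space of linear maps $W\to\F^l$ obtained by restricting the members of $\cA_j$ to $W$, and put
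\[
\rho_j(W)=\dim\big(\cA_j|_W\big).
\]
Thus $\rho_j(\F^l)=a_j$. Since $\bI\in\cA_j$, we have $\rho_j(W)\geq1$ whenever $W\neq0$.

\begin{lemma}\label{lem:key}
Under (\ref{eq:inv}) and (\ref{eq:dir}), for every $j\in[1,k]$ and every subspace $W\subseteq\F^l$,
\[
\rho_{j-1}(W)-\rho_j(W)\geq(r-1)\,\rho_j(W\cap\bS_j).
\]
In particular, taking $W=\F^l$,
\begin{equation}\label{eq:drop}
a_{j-1}-a_j\geq(r-1)\,\rho_j(\bS_j).
\end{equation}
\end{lemma}

\begin{proof}
Let $T=W\cap\bS_j$. For each $u\in[1,r]$, the matrices in $\cA_j\bC_{u,j}$ belong to $\cA_{j-1}$ by (\ref{eq:inv}), and they map $T$ into $\bS_j\bC_{u,j}$. By (\ref{eq:dir}), the $r$ spaces $(\cA_j\bC_{u,j})|_T$ therefore form a direct sum inside $\cA_{j-1}|_T$. Each has dimension $\rho_j(T)$, because $\bC_{u,j}$ is invertible. Hence
\[
\rho_{j-1}(T)\geq r\,\rho_j(T).
\]
The kernel of the restriction map $\cA_{j-1}|_W\to\cA_{j-1}|_T$ contains the kernel of $\cA_j|_W\to\cA_j|_T$. By rank--nullity,
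\[
\rho_{j-1}(W)-\rho_{j-1}(T)\geq\rho_j(W)-\rho_j(T).
\]
Adding the two inequalities proves the lemma.\hfill$\blacksquare$
\end{proof}

\section{SYSTEMATIC-LENGTH UPPER BOUNDS}

Summing (\ref{eq:drop}) over all nodes gives the quadratic bound of \cite{HPX}. Summing it over one spanning group at a time gives the logarithmic bound.

\subsection{The Quadratic Bound}

\begin{theorem}\label{thm:quad}
Every $\{k+r,k,l\}$ linear systematic-repair MSR code with independent repair subspaces satisfies $k\leq\frac{l^2-1}{r-1}$.
\end{theorem}

\begin{proof}
By (\ref{eq:drop}) and $\rho_j(\bS_j)\geq1$, we have $l^2-1\geq a_0-a_k\geq k(r-1)$.\hfill$\blacksquare$
\end{proof}

\subsection{The $r$-Based-Log Bound}

\begin{theorem}\label{thm:log}
If a $\{k+r,k,l\}$ linear systematic-repair MSR code has independent repair subspaces that together span $\F^l$, then $r^{\lceil k/\lambda\rceil}\leq l^2$. In particular, $k\leq2\lambda\log_rl$.
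\end{theorem}

\begin{proof}
Let $p\geq0$ and $q=p+\lambda\leq k$. The subspaces $\bS_{p+1},\ldots,\bS_q$ span $\F^l$, so a matrix is determined by its restrictions to them. Using this, then $\cA_q\subseteq\cA_j$, and then (\ref{eq:drop}), we get
\[
a_q\leq\sum_{j=p+1}^q\rho_q(\bS_j)\leq\sum_{j=p+1}^q\rho_j(\bS_j)\leq\frac{a_p-a_q}{r-1}.
\]
Thus $a_p\geq r\,a_{p+\lambda}$. The interval $[1,k-1]$ contains $\lceil k/\lambda\rceil-1$ consecutive groups of $\lambda$ nodes, and $a_{k-1}\geq a_k+r-1\geq r$ by (\ref{eq:drop}). Therefore
$l^2=a_0\geq r^{\lceil k/\lambda\rceil-1}a_{k-1}\geq r^{\lceil k/\lambda\rceil}$.\hfill$\blacksquare$
\end{proof}

\subsection{The Explicit $\frac{r^2}{l}$-Dependent Bound}

\subsubsection{3.3.1 Estimation of $\lambda$.}

The recursion below is that of \cite{GTC}, written in a quotient space. The idea of sharpening it by integrality comes from \cite{HPXsec}.

\begin{theorem}\label{thm:lambda}
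Under the hypotheses of Theorem \ref{thm:log}, the partition size $\lambda$ satisfies (\ref{eq:lambda}).
\end{theorem}

\begin{proof}
Put $\beta=l/r$, so that $t=\lceil r/\beta\rceil\leq r\leq\lambda\leq k$. Number the nodes in any order, and let $U_m=\bS_1+\cdots+\bS_m$ have codimension $c_m$, with $c_0=l$. For $m<k$, the matrices $\bC_{u,m+1}$ act on $\F^l/U_m$ by (\ref{eq:inv}). The $r$ images of $U_{m+1}/U_m$ under them span this quotient by (\ref{eq:dir}). Hence
\begin{equation}\label{eq:codim}
c_m/r\leq c_m-c_{m+1}\leq\beta.
\end{equation}
If $m<t$ and $c_m=l-m\beta$, then $m\beta<r$ gives $c_m/r>\beta-1$, so the integer $c_m-c_{m+1}$ equals $\beta$. It follows that $c_t=(r-t)\beta$.

If $t=r$, then $c_r=0$ in every numbering, and $\lambda=r$. If $t<r$, let $e=1+\lfloor\log_{\frac r{r-1}}((r-t)\beta)\rfloor$. Either $t+e>k\geq\lambda$, or (\ref{eq:codim}) gives $c_{t+e}\leq(1-\frac1r)^ec_t<1$ in every numbering. In both cases $\lambda\leq t+e$.\hfill$\blacksquare$
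\end{proof}

\subsubsection{3.3.2 Final Explicit Result.}

Theorems \ref{thm:log} and \ref{thm:lambda} together give the main theorem of \cite{HPX}, with the case $\lambda=k$ included.

\begin{theorem}\label{thm:final}
Suppose a $\{k+r,k,l\}$ linear systematic-repair MSR code has independent repair subspaces that together span $\F^l$, so that $\lambda$ is defined. Let $t=\lceil r^2/l\rceil$. Then
\[
k\leq2\lambda\log_rl,
\]
where $\lambda=r$ if $t=r$, and $\lambda\leq t+1+\big\lfloor\log_{\frac r{r-1}}\frac{(r-t)l}r\big\rfloor$ if $1\leq t<r$.
\end{theorem}

\subsection{Further Discussions: Replacing $\lambda$ by $r$}

The subspaces in a group have total dimension $\lambda l/r$, but the proof of Theorem \ref{thm:log} uses only $l$ of these dimensions and discards the overlaps. We can keep the overlaps by arranging the subspaces into a chain. The construction is a subspace version of the familiar uncrossing technique for submodular functions. If the $\bS_i$ were sets, $L_{j,m}$ below would consist of the points lying in at least $m$ of $\bS_1,\ldots,\bS_j$.

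\begin{theorem}\label{thm:free}
Every $\{k+r,k,l\}$ linear systematic-repair MSR code with independent repair subspaces satisfies $r^{\lceil k/r\rceil}\leq l^2$. In particular, $k\leq2r\log_rl$.
\end{theorem}

\begin{proof}
Let $L_{0,m}=\F^l$ for integers $m\leq0$ and $L_{0,m}=0$ for $m>0$. For $j\in[1,k]$ and $m\in\mathbb Z$, define
\[
T_{j,m}=L_{j-1,m}\cap\bS_j,\qquad L_{j,m}=L_{j-1,m}+T_{j,m-1}.
\]
By induction on $j$, the spaces $L_{j,m}$ decrease with $m$, equal $\F^l$ for $m\leq0$, and vanish for $m>j$. Consequently the two summands of $L_{j,m}$ intersect in
\begin{equation}\label{eq:meet}
L_{j-1,m}\cap T_{j,m-1}=T_{j,m}.
\end{equation}

\textbf{1. The length of the chain.} By (\ref{eq:meet}),
\[
\dim L_{j,m}-\dim L_{j-1,m}=\dim T_{j,m-1}-\dim T_{j,m}.
\]
Summed over $m\geq1$, the right side telescopes to $\dim T_{j,0}=l/r$. Thus $\sum_{m\geq1}\dim L_{k,m}=kl/r$. Each term is at most $l$, so $L_{k,s}\neq0$ for $s=\lceil k/r\rceil$.

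\medskip
\textbf{2. The weight of the chain.} For all subspaces $U$ and $W$,
\begin{equation}\label{eq:sub}
\rho_j(U+W)\leq\rho_j(U)+\rho_j(W)-\rho_j(U\cap W).
\end{equation}
Indeed, $\rho_j(W)$ is the codimension in $\cA_j$ of $N(W)=\{\bX\in\cA_j:W\bX=0\}$, and we have $N(U+W)=N(U)\cap N(W)$ and $N(U\cap W)\supseteq N(U)+N(W)$.

Put $P_j=\sum_{m\in\mathbb Z}r^m\rho_j(L_{j,m})$. This series and those below converge absolutely, because the coefficients of $r^m$ are bounded and vanish for $m>k$. We apply (\ref{eq:sub}) with (\ref{eq:meet}), shift the index in the middle term, and then apply Lemma \ref{lem:key} with $W=L_{j-1,m}$:
\begin{align*}
P_j&\leq\sum_mr^m\big[\rho_j(L_{j-1,m})+\rho_j(T_{j,m-1})-\rho_j(T_{j,m})\big]\\
&=\sum_mr^m\big[\rho_j(L_{j-1,m})+(r-1)\rho_j(T_{j,m})\big]\\
&\leq\sum_mr^m\rho_{j-1}(L_{j-1,m})=P_{j-1}.
\end{align*}
By Step 1, $\rho_k(L_{k,m})\geq1$ for all $m\leq s$. Therefore
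\[
r^s\sum_{m\leq0}r^m=\sum_{m\leq s}r^m\leq P_k\leq P_0=l^2\sum_{m\leq0}r^m,
\]
which gives $r^s\leq l^2$.\hfill$\blacksquare$
\end{proof}

\begin{rem}
The footnote defining $\lambda$ in \cite{HPX} speaks both of \emph{some} and of \emph{every} collection of $\lambda$ repair subspaces spanning $\F^l$. We adopted the second meaning, which is the one used in the proof there. Theorem \ref{thm:final} also holds with the first meaning. That number lies between $r$ and our $\lambda$, so Theorem \ref{thm:free} gives (\ref{eq:main}) for it and Theorem \ref{thm:lambda} gives (\ref{eq:lambda}).
\end{rem}

\begin{rem}
Suppose the repair subspaces may depend on the helper. By \cite[Theorem 2]{TWB} (see also \cite[Proposition 2]{AG}), a $\{k+r,k,l\}$ linear systematic-repair MSR code still yields $k-1$ subspaces of dimension $l/r$, with invertible matrices, that satisfy (\ref{eq:inv}) and (\ref{eq:dir}). The proof of Theorem \ref{thm:free} then gives
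\[
k\leq2r\log_rl+1,\qquad\text{that is,}\qquad l\geq r^{(k-1)/(2r)}.
\]
So when $l$ is a power of $r$ and the field is large enough, the codes of \cite{WTB} have at least half the largest possible systematic-length.
\end{rem}

\section{CONCLUSION}

For linear systematic-repair MSR codes with independent repair subspaces, the quadratic and logarithmic bounds of Huang et al.\ follow from one rank--nullity inequality, and their estimate of the partition size follows from a dimension count. The same inequality gives $k\leq2r\log_rl$. We have not determined the best constant. In particular, the conjecture $k\leq(r+1)\log_rl+O(1)$ of Alrabiah and Guruswami \cite{AG} is not settled here.

\end{document}
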